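# The Additive Error of Worst-Case Broadcast Scheduling: Lower Bounds and a Threshold at Stretch 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bansal, Charikar, Krishnaswamy and Li used discrepancy minimization to find broadcast schedules with average response time $(2+\gamma)\cdot OPT+\tilde O(\gamma^{-1/2}\log^{1.5}n)$, for $n$ unit-size pages and $0<\gamma\le1$. We determine how far such a guarantee can be pushed when it must hold for every request.

For maximum response time with $N$ requests, we achieve additive error $O(N^{1/4})$ in randomized polynomial time, and prove that error $o(N^{1/4})$ is NP-hard. Assuming Gap-ETH, a $(1+\epsilon)$-approximation needs time $N^{\Omega(1/\epsilon^2)}$ for small $\epsilon$. This exponent is tight up to a factor $\log(1/\epsilon)$. The previous lower bound was NP-hardness of the exact problem.

More generally, suppose that requests have time windows in a horizon of $T$ slots, that the natural LP is feasible, and that windows may be stretched by a fixed factor $c$. The worst-case additive error is then $\Theta(T^{1/4})$ for $1\le c<2$, $\tilde\Theta(T^{1/5})$ for $c=2$, and polylogarithmic for $c>2$. The first two lower bounds also hold as NP-hardness results. Finally, we show that the $\log^{1.5}$ backlog of the rounding step of Bansal et al. is optimal, up to $\log\log$ factors, for general blocks of logarithmic mass.

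## 1 Introduction

In broadcast scheduling, a server holds $n$ unit-size pages and transmits at most one of them in each slot $t=1,2,\dots$. Each of $N$ requests names a page and a release slot $a$. It is served by the first broadcast of its page at a slot $t\ge a$, and its *response time* is $t-a+1$. We consider the offline problem without extra speed.

For average response time, Bansal, Coppersmith and Sviridenko [4] gave the first polylogarithmic approximation. Bansal, Charikar, Krishnaswamy and Li [3] improved the guarantee to
$$(2+\gamma)\cdot OPT+O\Big(\sqrt{\log_{1+\gamma}n\cdot\log\log n}\,\log n\Big).\tag{1.1}$$
They also proved $\log^{1/2-\epsilon}n$ hardness, and derived an $\Omega(\log n)$ integrality gap from the discrepancy of three permutations [16]. Their algorithm first builds a *tentative schedule*, which may use a slot several times. Such a schedule has *backlog* $\beta$ if every interval $I$ holds at most $|I|+\beta$ broadcasts. Removing the backlog delays each request by at most $\beta$. This suggests asking whether a bound like (1.1) can hold request by request, and which of its terms are then necessary.

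Less is known about such worst-case guarantees. Chang, Erlebach, Gailis and Khuller [7] proved that minimizing the maximum response time is NP-hard and that FIFO is 2-competitive. Im and Sviridenko [11] gave a PTAS. For requests with deadlines, [7] showed that the delay factor is NP-hard to approximate within $2-\epsilon$, and online algorithms with extra speed appear in [9]. To our knowledge, no polynomial additive lower bound was known for either problem.

**Our Results.** Throughout, $\kappa>0$ is a small absolute constant and $C_0$ is a large one. Our first result determines the additive approximability of maximum response time.

THEOREM 1.1. *A schedule with maximum response time $OPT+O(\min\{N^{1/4},\sqrt{OPT\log N}\})$ can be found in randomized polynomial time. It is NP-hard to guarantee $OPT+\kappa N^{1/4}$, and NP-hard to guarantee $OPT+\kappa\sqrt{OPT\log N}$.*

The same reduction limits the speed of any approximation scheme. Gap-ETH is recalled in Section 3.

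THEOREM 1.2. *Assuming Gap-ETH, for every sufficiently small fixed $\epsilon>0$, maximum response time has no $(1+\epsilon)$-approximation running in time $O(N^{\kappa/\epsilon^2})$. There is a randomized one running in time $N^{O(\epsilon^{-2}\log(1/\epsilon))}$.*

Now give each request a *window* $W=[a,e]\subseteq[1,T]$, where $a$ is its release slot and the *horizon* $T$ is written in unary. A *$(c,b)$-schedule* gives every request response time at most $c|W|+b$. We call $c$ the *stretch*. An instance is *feasible* if it has a $(1,0)$-schedule. It is *LP-feasible* if there is $y\ge0$ with
$$\sum_p y_{pt}\le1\ \text{ for each slot }t,\qquad \sum_{t\in W}y_{pt}\ge1\ \text{ for each request }(p,W).$$
The trade-off between stretch $2+\gamma$ and additive error is described by
$$B(\gamma,T)=\begin{cases}\min\{T^{1/4},\ T^{1/5}+(|\gamma|T)^{1/3}\}&\text{if }-1\le\gamma\le0,\\ \min\{T^{1/5},\ \gamma^{-1/2}\}&\text{if }0<\gamma\le1.\end{cases}$$

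THEOREM 1.3. *Let $-1\le\gamma\le1$, let $T$ be sufficiently large, and write $B=B(\gamma,T)$.*

*(i) For an LP-feasible instance, a $(2+\gamma,b)$-schedule with $b=O(\min\{T^{1/4},B\log^{3/2}T\})$ can be found in randomized polynomial time.*

*(ii) Some LP-feasible instance with horizon $T$ has no $(2+\gamma,\kappa B/\log T)$-schedule.*

*(iii) For each fixed $c\in[1,2)$ there is $\kappa_c>0$ such that it is NP-hard to distinguish feasible instances from those with no $(c,\kappa_cT^{1/4})$-schedule. For $c=2$ the same holds with additive term $\kappa(T/\log^2T)^{1/5}$.*

Thus the form of (1.1) survives in the worst case, and there its constant 2 is exactly the threshold. Polylogarithmic error is possible for every fixed stretch above 2, and impossible at 2 itself. Above the threshold we have a sharper lower bound.

THEOREM 1.4. *Let $0<\gamma\le1$ and $T\ge(2/\gamma)^{C_0}$. Some LP-feasible instance with horizon $T$ has no $(2+\gamma,\ \kappa\gamma^{-1/2}\log T/\log(2/\gamma))$-schedule.*

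*For $\gamma=1/\log T$, this instance has an LP solution with $\sum_ty_{pt}=O(\log T)$ for every page $p$. Yet every tentative schedule that serves all requests within their windows has backlog $\Omega(\log^{3/2}T/\log\log T)$.*

The second phase of [3] picks one offset schedule in each block of LP mass $O(\log T)$, and gets backlog $O(\log^{3/2}T\sqrt{\log\log T})$. Treating each page in Theorem 1.4 as one block shows that, for general blocks of this mass, the bound is optimal up to a factor $(\log\log T)^{3/2}$. We claim no new bound for average response time itself, where an algorithm is free to choose other blocks.

Our lower bounds start from the gadget of [3], in which a page encodes a sign by using every second opportunity to be broadcast. There, the gaps between opportunities grow by a polynomial factor at each step. With stretch $c$, they only need to grow by a factor $c-1$ plus an additive term. Below stretch 2 they can stay constant, so each sign can be tested polynomially many times. At stretch 2 they must grow arithmetically, and we realize the tests by square waves with distinct prime frequencies.

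**Organization.** Section 2 gives the algorithms. Section 3 prepares the hard discrepancy instances, and Section 4 proves the lower bounds for broadcast scheduling.

## 2 Algorithms with Worst-Case Guarantees

A tentative schedule with backlog $\beta$ becomes a true schedule when its broadcasts are sent in first-in first-out order. Each is delayed by at most $\beta$ [4]. So it suffices to construct tentative schedules. We call sums of the values $y_{pt}$ *mass*, and we ignore pages without requests.

### 2.1 Rounding Blocks

THEOREM 2.1 (Lovett and Meka [13]). *Let $x\in[-1,1]^\mu$, $v_i\in\mathbb R^\mu$ and $\lambda_i\ge0$, with $\sum_i\exp(-\lambda_i^2/16)\le\mu/16$. For small $\delta>0$, one can find $x'\in[-1,1]^\mu$ such that $|\langle x'-x,v_i\rangle|\le\lambda_i\|v_i\|_2$ for all $i$, and at least half the coordinates of $x'$ have absolute value at least $1-\delta$. The algorithm is randomized and runs in time polynomial in the input size and $1/\delta$.*

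The next lemma follows the dyadic arguments used for arithmetic progressions [15] and for permutations [19, 3].

LEMMA 2.1. *Let $f_i:\{0,\dots,T\}\to\{0,1\}$ be functions with $f_i(0)=0$. Suppose each changes value at most $\ell$ times, and there are at most $K$ changes in total. In randomized polynomial time we can find signs $x_i$ with*
$$\max_t\Big|\sum_ix_if_i(t)\Big|=O(\min\{K^{1/4},\sqrt\ell\log2K\}).$$

*Proof.* Discard the zero functions. Start at $x=0$ and apply Theorem 2.1 in phases with $\delta=1/(20K)$, freezing coordinates that come within $\delta$ of $\pm1$. Rounding them at the end costs at most 1.

Consider a phase with $\mu$ live functions, which have $K'\le\min\{K,\ell\mu\}$ changes. Performing these changes one at a time gives vectors $w_0=0,w_1,\dots,w_{K'}\in\{0,1\}^\mu$, which include every vector $(f_i(t))_i$. Choose a power of two $s$ and a number $\rho\ge0$ with $s\exp(\rho)\ge32K'/\mu$.

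Level 0 consists of $w_s,w_{2s},\dots$, each of norm at most $\sqrt\mu$. For $1\le j\le\log_2s$, level $j$ consists of the differences $w_{(i+1)s/2^j}-w_{is/2^j}$, each of norm at most $\sqrt{s/2^j}$. Level $j$ has at most $2^jK'/s$ vectors, and we give them $\lambda=4\sqrt{\rho+2j}$. Then
$$\sum\exp(-\lambda^2/16)\le2(K'/s)\exp(-\rho)\le\mu/16.$$
Every $w_i$ is a sum of at most one vector per level. So the phase has error $O(\sqrt{\rho\mu}+\sqrt{(1+\rho)s})$.

Taking $\rho=0$ and $s=\Theta(K'/\mu)$ gives error $O(\min\{\sqrt\ell,\sqrt{K/\mu}\})$. There are $O(\log2K)$ phases, which proves the second bound.

For the first bound, once $\mu\le\sqrt K$ we instead take $s\in[32\mu,64\mu)$ and $\rho=\ln(K/\mu^2)$. The error is then $O(\sqrt{\mu(1+\ln(K/\mu^2))})$. Since $\mu$ at least halves in each phase, the errors on each side of $\mu=\sqrt K$ sum to $O(K^{1/4})$. ∎

LEMMA 2.2. *Let $y$ be an LP solution of total mass $M$. Suppose that for each page $p$ the horizon is partitioned into intervals, called blocks, in each of which $p$ has mass between $1$ and $\ell$. In randomized polynomial time we can find a tentative schedule with backlog $O(\min\{M^{1/4},\sqrt\ell\log2M\})$ that broadcasts $p$ in every subinterval of a block where $p$ has mass at least $1$.*

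*Proof.* Let $Y(t)$ be the mass of a block up to slot $t$. The *offset* $\alpha\in[0,1)$ broadcasts the block's page whenever $Z_\alpha(t)=\lfloor Y(t)+\alpha\rfloor$ increases. Every offset hits all subintervals of mass at least 1.

We select one offset per block by repeated halving, as in [12]. Start with the $2^J$ multiples of $2^{-J}$, where $J=\lceil\log_2M\rceil$. The average of their functions $Z_\alpha$ is within $2^{-J}$ of $Y$. There are at most $M$ blocks, so the total initial error is at most 1.

When each block has $2^j$ offsets left, pair them up. For a pair $\alpha<\alpha'$, the function $Z_{\alpha'}-Z_\alpha$ takes values in $\{0,1\}$, and its number of changes is at most four times the mass of the block. Apply Lemma 2.1 to all pairs, with $K=\lceil2^{j+1}M\rceil$, and keep from each pair the offset indicated by its sign. At every $t$, the sum of the block averages changes by
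$$2^{-j}\cdot O(\min\{(2^jM)^{1/4},\sqrt\ell\log(2^jM)\}).$$
Summing over $j$ bounds the difference between the number of broadcasts and the mass in every prefix. An interval $I$ has mass at most $|I|$, so the bound on the backlog follows. ∎

An LP solution of minimum mass has $M\le\min\{T,N\}$. Using one block per page therefore gives a $(1,O(\min\{T,N\}^{1/4}))$-schedule.

### 2.2 Choosing Blocks: Proof of Theorem 1.3(i)

We adapt the good time steps of [4] by allowing an additive term $\theta\ge1$. Fix a page, and write $y(I)$ for its mass in $I$. Let $f(t)$ be the length of the shortest interval that starts at $t$ and has mass at least 1, or $\infty$ if there is none. Call $t$ a *cut point* if $f(t)<\infty$ and
$$f(t)\le(1+\gamma)f(a)+\theta\quad\text{for all }a<t\text{ with }y([a,t))<1.$$
Define $u_0=0$ and $u_{j+1}=(1+\gamma)u_j+\theta$.

LEMMA 2.3. *If $\ell u_\ell>T$, then every interval $I$ without a cut point has mass less than $3\ell$.*

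*Proof.* Let $I$ start at $s$. We claim that if $t\in I$ has $f(t)<\infty$ and $y([s,t))\ge j$, then $f(t)\ge u_j$. This is clear for $j=0$. For $j\ge1$, since $t$ is not a cut point, some $a<t$ has $y([a,t))<1$ and $f(t)>(1+\gamma)f(a)+\theta$. Then $a\in I$, $f(a)<\infty$ and $y([s,a))\ge j-1$, so induction applies.

Suppose $y(I)\ge3\ell$. Let $t_0$ be the first slot with $y([s,t_0))\ge\ell$, and let $t_{i+1}=t_i+f(t_i)$. We have $y([s,t_i))<\ell+1+2i$. Hence the disjoint intervals $[t_i,t_{i+1})$, $0\le i<\ell$, all lie in $I$. Each has length at least $u_\ell$, a contradiction. ∎

Start the first block at slot 1. A block that starts at $t$ ends just before the first cut point at or after $t+f(t)$, or at $T$ if there is none. Every block has mass between 1 and $3\ell+2$. Apply Lemma 2.2.

Consider a request with window $W$ starting at $a$, so that $f(a)\le|W|$. If $[a,a+f(a))$ lies in one block, it contains a tentative broadcast of the page. Otherwise a block starts at a cut point $t>a$ of this interval, and $y([a,t))<1$. The page is then broadcast in $[t,t+f(t))$, so the tentative response time is at most
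$$(t-a)+f(t)\le(2+\gamma)f(a)+\theta.$$
We obtain a $(2+\gamma,\ \theta+O(\sqrt\ell\log T))$-schedule whenever $\ell u_\ell>T$. This condition holds for the following choices.

- If $\gamma\ge0$, then $u_\ell\ge\theta\ell$. Take $\theta=T^{1/5}$ and $\ell=\lceil2\theta^2\rceil$.
- If $\gamma>0$, then also $u_\ell\ge(1+\gamma)^{\ell-1}$. Take $\theta=1$ and $\ell=O(\gamma^{-1}\log T)$.
- If $\gamma<0$, then $u_\ell=\theta(1-(1-|\gamma|)^\ell)/|\gamma|\ge\frac\theta2\min\{\ell,1/|\gamma|\}$. Take $\theta=2(T^{1/5}+(|\gamma|T)^{1/3})$ and $\ell=\lceil\theta^2\rceil$.

Together with the $O(T^{1/4})$ bound, this proves Theorem 1.3(i).

### 2.3 Maximum Response Time

Let $L^*\le OPT\le N$ be the least common window length that is LP-feasible. Only the at most $N^2$ slots covered by windows matter. Section 2.1 gives maximum response time $L^*+O(N^{1/4})$.

For the other bound in Theorem 1.1 we share offsets among groups of pages, an idea of Im and Sviridenko [11]. Merge the overlapping windows of each page into maximal intervals, and discard its mass outside them. If a slot $t$ lies in an interval of page $p$, then $p$ has mass at least 1 in $(t-L^*,t+L^*)$. So each slot lies in at most $2L^*$ intervals, and the intervals can be divided into $2L^*$ groups, each consisting of disjoint intervals.

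Round the cumulative mass of each group with an independent uniform offset, broadcasting the page whose interval contains the current slot. Every window is hit. Each prefix error is a sum of $2L^*$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality and a union bound, the backlog is $O(\sqrt{L^*\log N})$ with high probability.

This is a $(1+\epsilon)$-approximation unless $OPT=O(\epsilon^{-2}\log N)$. In that case we try $L=1,2,\dots$ by dynamic programming. Divide time into frames of $g=\lceil\epsilon L\rceil$ slots, and let $w=\lceil(L-1)/g\rceil$. We look for sets $A_i$ of at most $g$ pages such that each page requested in frame $i$ lies in $A_i\cup\dots\cup A_{i+w}$. Such sets exist if $OPT\le L$. Given them, broadcast $A_i$ in frame $i$ shifted later by $g-1$ slots. Every response time is at most $wg+2g-1\le(1+3\epsilon)L$.

We may restrict $A_i$ to pages requested in frames $i-w,\dots,i$. There are $O(L)$ of these if $OPT\le L$, and otherwise we reject $L$. So $w+1$ consecutive sets have $(O(L/g))^{g(w+1)}=(1/\epsilon)^{O(L)}$ possibilities, which serve as the states. Rescaling $\epsilon$ gives the algorithm of Theorem 1.2.

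## 3 Hardness of Balancing Sign Vectors

**Notation.** For a coloring $\chi\in\{\pm1\}^U$ and $S\subseteq U$, let $\chi(S)=\sum_{p\in S}\chi(p)$. The set $S$ is *split* if $\chi(S)=0$.

**Splitting Instances.** A splitting instance consists of a set $U$ of size $m$ and $\Delta$ partitions of $U$ into parts of size 2 or 4. Here $\Delta$ and $\eta>0$ are absolute constants.

- **Yes instance:** some coloring splits all parts of all partitions.
- **No instance:** every coloring leaves at least $\eta m$ parts of some partition unsplit.

Gap-ETH [10, 14] states that for some $\delta>0$, no randomized $O(2^{\delta\nu})$-time algorithm distinguishes satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which every assignment violates a $\delta$ fraction of the clauses. The next lemma is a form of the standard hardness of set splitting used in [8, 3].

LEMMA 3.1. *For suitable $\Delta$ and $\eta$, distinguishing yes from no instances is NP-hard, and requires time $2^{\Omega(m)}$ under Gap-ETH. For every $m$ divisible by $4$, there exists a no instance of size $m$.*

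*Proof.* Start from gap 3-SAT with three distinct variables per clause and a bounded number of occurrences per variable. This is NP-hard [2], and the restrictions cost only a linear blow-up [17].

Create an element for each literal, and join opposite literals by a 2-set. For a clause with literals $l_1,l_2,l_3$, add new elements $w,\bar w,f,s,s'$ and the sets
$$\{w,\bar w\},\qquad\{l_1,l_2,w,s\},\qquad\{\bar w,l_3,f,s'\}.$$
These can all be split exactly when $l_1,l_2,l_3,f$ do not all have the same color. Place a bounded-degree expander on the elements $f$. For each edge $ff'$, add a new element $g$ and the sets $\{f,g\}$ and $\{f',g\}$.

A satisfying assignment gives a coloring that splits every set. Conversely, if few sets are unsplit, then by expansion almost all elements $f$ have one color. Reading this color as "false" satisfies almost all clauses. So a constant gap is preserved.

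Each element lies in a bounded number of sets, so the sets can be divided greedily into a constant number of families of disjoint sets. Let $U$ consist of two copies of the ground set. Each family gives a partition of $U$: take both copies of each of its sets, and pair every uncovered element with its twin. In the yes case, color the second copy oppositely. In the no case, the first copy already has $\Omega(m)$ unsplit sets in some family.

For the last statement, take $m/4$ disjoint copies of $K_4$ with their three perfect matchings. Every coloring leaves at least two edges of each copy unsplit. We may assume $\Delta\ge3$ and $\eta\le1/6$, repeating partitions as needed. ∎

We amplify this gap in two ways. The case $k=1$ of the first is the argument of Charikar, Newman and Nikolov [8].

LEMMA 3.2. *Given a splitting instance and an integer $1\le k\le m$, we can list $R$ test vectors in $\{\pm1\}^U$, in time polynomial in $R$ and $m$, with the following properties.*

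*(i) $R=O(m)$ if $k=1$, and $R=O(2^km^2)$ in general.*

*(ii) Each test vector is constant on the parts of one of the partitions.*

*(iii) For a no instance, every coloring $\chi$ has $|\langle\chi,v\rangle|=\Omega(\sqrt{km})$ for some test vector $v$.*

*Proof.* Treat each partition $G_1,\dots,G_q$ separately. A vector $\xi\in\{\pm1\}^q$ defines the test vector $v$ that equals $\xi_u$ on $G_u$. With $z_u=\chi(G_u)$ we have $\langle\chi,v\rangle=\langle\xi,z\rangle$. In a no instance, the integer vector $z$ has at least $\eta m$ nonzero entries for some partition.

For $k=1$, use the rows of a Hadamard matrix of order between $q$ and $2q$, restricted to $q$ columns. The average of $\langle\xi,z\rangle^2$ is $\|z\|_2^2\ge\eta m$.

For general $k$, divide the indices into $k$ groups of size at most $2m/k$. Take a 4-wise independent family of $O(m^2)$ sign vectors [1], and include each with all $2^k$ ways of negating groups. Suppose group $g$ has $n_g$ nonzero entries, and let $Z_g=\sum_{u\in g}\xi_uz_u$ for a random member $\xi$ of the family. Then $\mathbb EZ_g^2\ge n_g$ and $\mathbb EZ_g^4\le3(\mathbb EZ_g^2)^2$. Hölder's inequality, as in [6], gives
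$$\mathbb E|Z_g|\ge\sqrt{n_g/3}\ge n_g\sqrt{k/(6m)}.$$
So some $\xi$ has $\sum_g|Z_g|\ge\eta\sqrt{km/6}$. Negate the groups with $Z_g<0$. ∎

The second amplification is a Fourier argument in the spirit of Roth [18].

LEMMA 3.3. *Let $\omega_1,\dots,\omega_q$ be distinct primes and $F(\tau)=\sum_uz_u(-1)^{\lfloor\omega_u\tau\rfloor}$. Then $\int_0^1F^2\ge\frac8{\pi^2}\|z\|_2^2$.*

*Proof.* In $L^2[0,1]$ we have $(-1)^{\lfloor\omega\tau\rfloor}=\frac4\pi\sum_{k\text{ odd}}\frac1k\sin(k\pi\omega\tau)$. No $\omega_u$ divides another, so the coefficient of $F$ on the unit vector $\sqrt2\sin(\pi\omega_u\tau)$ is $2\sqrt2z_u/\pi$. Apply Bessel's inequality. ∎

## 4 Integrality Gaps and Hardness for Worst-Case Guarantees

All our lower bounds use one reduction. We describe it first, and then apply it to three kinds of input.

**Patterns.** A *pattern* on a set $U$ of $m$ pages is a sequence of *events* $j=1,\dots,r$. Event $j$ has a set $X_j\subseteq U$ of even size, possibly empty. It occupies the $|X_j|/2$ consecutive slots from $a_j$ to $e_j=a_j+|X_j|/2-1$. We require $e_j<a_{j+1}$ and $X_r=U$, and each page must also lie in an earlier event. The *state* $\sigma_j\in\{\pm1\}^U$ is
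$$\sigma_j(p)=(-1)^{|\{i\,:\,j\le i\le r,\ p\in X_i\}|}.$$
The *discrepancy* of the pattern is $D=\min_\chi\max_j\langle\chi,\sigma_j\rangle$. The pattern is *balanced* if some coloring $\chi$ has $\langle\chi,\sigma_j\rangle=0$ for all $j$.

**Construction of the Instance.** For each $j<r$ and $p\in X_j$, request $p$ with window $[a_j,e_{j'}]$, where $j'$ is the next event containing $p$. Set $T=4e_r$. For each slot $t\le T$ outside the events, request a new *filler* page with window $[t,t]$. The instance can of course be regarded as having any larger horizon.

### 4.1 Completeness

LEMMA 4.1. *The instance is always LP-feasible. It is feasible if the pattern is balanced.*

*Proof.* Serve each filler in its own slot. In the LP, share each slot of event $j$ equally among $X_j$. A page gets mass $1/2$ from each of its events, and each of its windows contains two such events.

If $\chi$ balances the pattern, let event $j$ broadcast the pages $p\in X_j$ with $\chi(p)\sigma_j(p)=1$. The states $\sigma_j$ and $\sigma_{j+1}$ differ exactly on $X_j$, where we put $\sigma_{r+1}=-\sigma_r$. Hence $\sum_{p\in X_j}\chi(p)\sigma_j(p)=0$, and exactly $|X_j|/2$ pages are chosen. Each page is broadcast in every second event containing it, so every window is hit. ∎

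### 4.2 Soundness

A *triple* consists of three successive events $j<j'<j''$ among those containing one page. A schedule, possibly tentative, is *prompt* if it serves all requests and, for every triple, serves that page's request released at $a_j$ before slot $a_{j''}$. The *excess* $\mathrm{ex}(I)$ of an interval is its number of broadcasts of pages in $U$ minus its number of event slots.

LEMMA 4.2. *For every prompt schedule there is a coloring $\chi$ such that, for all $j$,*
$$\langle\chi,\sigma_j\rangle\le4\,\mathrm{ex}([a_j,a_r))+2\,\mathrm{ex}([a_r,\infty)).$$

*Proof.* Let $\chi(p)=1$ if the last request for $p$ is served before $a_r$, and $\chi(p)=-1$ otherwise. There are $m/2-\chi(U)/2$ pages of the second kind, so $\mathrm{ex}([a_r,\infty))\ge-\chi(U)/2$.

Fix $j$, and suppose $p$ has $k$ requests released in $[a_j,a_r)$. By promptness, no broadcast serves three of them, and all but possibly the last are served before $a_r$. So $p$ is broadcast in this interval at least $\lceil k/2\rceil$ times if $\chi(p)=1$, and at least $\lceil(k-1)/2\rceil$ times otherwise. Since $k$ is odd exactly when $\sigma_j(p)=1$, in both cases the bound equals
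$$k/2+\chi(p)(1+\sigma_j(p))/4.$$
Summed over $p$, the terms $k/2$ give the number of event slots in the interval. Thus $4\,\mathrm{ex}([a_j,a_r))\ge\chi(U)+\langle\chi,\sigma_j\rangle$, and the lemma follows. ∎

Call a pattern *$(c,b)$-spread* if every triple satisfies
$$a_{j''}-a_j\ge c(e_{j'}-a_j+1)+b.\tag{4.1}$$

LEMMA 4.3. *Let $1\le c\le3$ and $0\le b<D/6-2$. If the pattern is $(c,b)$-spread, its instance has no $(c,b)$-schedule.*

*Proof.* Such a schedule would be prompt by (4.1). Since $D\le m\le2e_r$, it serves all requests for $U$ by slot $3e_r+b\le T$, and we discard later broadcasts of $U$. The filler of slot $t$ is served by slot $t+b+2$. So every interval in $[1,T]$ contains broadcasts of all but at most $b+2$ of its fillers, and has excess at most $b+2$. Lemma 4.2 gives $D\le6(b+2)$, a contradiction. ∎

To verify (4.1), we compare events with nominal times.

CLAIM 4.1. *Let $c=2+\gamma\in[1,3]$ and $w\ge b$. Suppose that $s\le a_j\le s+w$, that $e_{j'}+1\le s'+w$, and that $a_{j''}\ge s''$. Then (4.1) holds provided*
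$$s''-s'\ge(1+\gamma)(s'-s)+5w.$$

*Proof.* The left side of (4.1) is at least $s''-s-w$. The right side is at most $(2+\gamma)(s'-s)+4w$. ∎

### 4.3 Stretch Below 2 and Maximum Response Time

Take the $R$ test vectors of Lemma 3.2 and an integer $Q\ge m$. The pattern has $2R+2$ *rounds*, starting at slots $1,1+Q,1+2Q,\dots$. Each test vector $v$ gets two consecutive rounds. In both, the event $\{p:v_p=1\}$ is followed immediately by the event $\{p:v_p=-1\}$. Each of the last two rounds is the single event $U$.

Every round contains each page once and occupies $m/2$ slots. The first event of a round has a constant state. The second events of the two rounds for $v$ have states $v$ and $-v$, in some order. Hence a yes instance gives a balanced pattern, and a no instance gives $D=\Omega(\sqrt{km})$.

**Proof of Theorem 1.3(iii) for $c<2$.** Take $k=1$ and $Q=\lceil5m/(2-c)\rceil$. By Claim 4.1 with $w=m$, the pattern is $(c,b)$-spread for all $b\le m$. The horizon is $T=O(m^2/(2-c))$. By Lemmas 4.1 and 4.3, a yes instance is feasible, while a no instance has no $(c,b)$-schedule for some $b=\Omega(\sqrt m)=\Omega(((2-c)T)^{1/4})$. ∎

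For maximum response time, all windows must have the same length, including those of the fillers. Take $Q=2m$ and $L=5m/2$, and keep the release slots of the requests for $U$. Keep only the fillers of slots $t<a_r$, and release the filler of slot $t$ at $\min\{t,a_r-L\}$. There are $N=O(Rm)$ requests.

LEMMA 4.4. *A yes instance gives $OPT\le L$. A no instance gives $OPT\ge L+\Omega(\sqrt{km})$.*

*Proof.* In the schedule of Lemma 4.1, requests for $U$ have response time at most $Q+m/2=L$. Fillers also have response time at most $L$.

Conversely, consider a schedule with maximum response time at most $L+b$, for an integer $0\le b\le m$. It is prompt, because every triple has $a_{j''}-a_j\ge2Q-m/2\ge L+b$. The last requests for $U$ are released at $a_r-Q$, so they are served by slot $e_r+b$. After discarding later broadcasts, $\mathrm{ex}([a_r,\infty))\le b$.

Let $j$ be an event in a round of some test vector. Then $a_j<a_r-L$. The fillers of the slots in $[a_j,a_r)$ are therefore released no earlier than $a_j$, and they are served before slot $a_r+b$. So all but at most $b$ of them are served within $[a_j,a_r)$, and this interval has excess at most $b$.

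Lemma 4.2 now gives a coloring with $|\langle\chi,v\rangle|\le6b$ for every test vector $v$. For a no instance, Lemma 3.2 forces $b=\Omega(\sqrt{km})$. If $OPT>L+m$, the claim is immediate since $k\le m$. ∎

**Proof of the lower bounds in Theorems 1.1 and 1.2.** For $k=1$ we have $N=O(m^2)$, so the gap is $\Omega(N^{1/4})$. For $k=\lceil\log_2m\rceil$ we have $N=O(m^4)$, so the gap is $\Omega(\sqrt{L\log N})$. Both reductions are deterministic and run in polynomial time.

For Theorem 1.2, let $k=\lceil C\epsilon^2m\rceil$, where the constant $C$ is large enough that the gap exceeds $\epsilon L$. For small $\epsilon$ and large $m$, we have $k\le m$ and $N\le2^{2C\epsilon^2m}$. A $(1+\epsilon)$-approximation in time $O(N^{\kappa/\epsilon^2})$ would then decide splitting instances in time $2^{O((\kappa+\epsilon^2)m)}$. For small $\kappa$ and $\epsilon$ this contradicts Lemma 3.1. ∎

### 4.4 Stretch Above 2: Proof of Theorem 1.4

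Above stretch 2, the gaps of a page double after about $1/\gamma$ events. We therefore use many small gadgets, nested so that their errors add along a path in a tree. Related uses of trees in discrepancy lower bounds appear in [16, 5].

Let $h$ be a power of two with $4/\gamma\le h<8/\gamma$. Let $d\ge61$ and $b=\lfloor d\sqrt h/60\rfloor$. Take a complete $2h$-ary tree with $d$ levels, and give each node $x$ its own set $U_x$ of $h$ pages. The rows of the Sylvester–Hadamard matrix of order $h$ and their negations define, by their $+1$ entries, sets $S_1,\dots,S_{2h}\subseteq U_x$ of even size. By orthogonality, for every coloring $\chi$ some $i$ satisfies
$$\chi(S_i)\ge\chi(U_x)/2+\sqrt h/2.\tag{4.2}$$

**Defining the Segments.** Each node has a *segment* of time containing $2h$ subsegments. For a leaf, these are stretches of $b$ slots without events. For any other node, they are the segments of its children.

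Let $w$ be the length of a subsegment plus $h$. The segment of $x$ consists of $4h$ rounds of length $w$. The gaps between their starts are $g_1=w$ and $g_{i+1}=\lceil(1+\gamma)g_i\rceil+5w$. Round $2i-1$ contains the event $U_x$. Round $2i$ contains the event $U_x\setminus S_i$, then the $i$-th subsegment, and then the event $S_i$.

Since $(1+\gamma)^{4h}=O(1)$, the segment has length $O(h^2w)$. So the root segment is an interval $[1,\lambda]$ with $\lambda\le h^{O(d)}$. Note that $b\le\lambda$ and $m/2\le\lambda$.

**Defining the Final Events.** From slot $10\lambda$, place the events $U_x$ consecutively, with the nodes in post-order. From slot $100\lambda$, do the same in pre-order. End with the event $U$ at slot $1000\lambda$.

The pattern is $(2+\gamma,b)$-spread. For triples inside the root segment this follows from Claim 4.1. Every other triple has $a_{j''}\ge3e_{j'}+b+1$, which implies (4.1).

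LEMMA 4.5. *This pattern has discrepancy $D\ge d\sqrt h/5$.*

*Proof.* Let $\chi$ attain $D$, and let $O_j=\{p:\sigma_j(p)=1\}$. These are the pages in an odd number of $X_j,\dots,X_{r-1}$. We have $2\chi(O_j)-\chi(U)\le D$ for all $j$. Both $\emptyset$ and $U$ occur among the $O_j$, at the last event and at the start of the pre-order list. So $|\chi(U)|\le D$, and $\chi(O_j)\le D$ for all $j$.

Descend from the root, at each node choosing an index $i$ that satisfies (4.2) and entering the $i$-th subsegment. Let $V$ be the set of pages on the resulting path. The other nodes fall into two disjoint classes: those before the leaf in post-order, and those after it in pre-order. The pages of the first class form $O_j$ at the leaf's event in the post-order list. The pages of the second form $O_j$ at the event following the leaf's in the pre-order list. Hence $\chi(V)\ge\chi(U)-2D\ge-3D$.

Finally, let $j$ be the event $S_i$ in the chosen round $2i$ of the leaf. Then $O_j$ is exactly the union of the $d$ chosen sets, because all other pages have an even number of events among $j,\dots,r-1$. By (4.2),
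$$D\ge\chi(O_j)\ge d\sqrt h/2+\chi(V)/2\ge d\sqrt h/2-3D/2.\qquad∎$$

Since $d\sqrt h>120$, we have $b<D/6-2$, and Lemma 4.3 rules out a $(2+\gamma,b)$-schedule. If $T\ge(2/\gamma)^{C_0}$, the construction fits in horizon $T$ with $d=\Theta(\log T/\log(2/\gamma))$. This proves the first statement of the theorem.

Now let $\gamma=1/\log T$. A page of $U$ lies in $4h+3$ events, so its LP mass is $O(\log T)$. A tentative schedule that hits every window is prompt and broadcasts each filler in its own slot. Discard its broadcasts after $T$. If its backlog is $\beta$, then all excesses are at most $\beta$. Lemma 4.2 gives $\beta\ge D/6=\Omega(\log^{3/2}T/\log\log T)$, which completes the proof of Theorem 1.4.

### 4.5 Stretch Near 2: Completing the Proof of Theorem 1.3

Take a splitting instance with $m$ large, and let $b=\lfloor\sqrt{\eta m}/7\rfloor$. Choose an integer $P=\Theta(m\log m)$, $P\ge m$, such that $[P,2P]$ contains distinct odd primes $\omega_1,\dots,\omega_{m/2}$. Let $\Lambda\ge P^2$ be an integer, to be fixed below.

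**Defining the Epochs.** There are $2\Delta$ epochs. Put $\Lambda_i=100^i\Lambda$, $s_1=1$ and $s_{i+1}=s_i+2\Lambda_i$. Epoch $i$ is parametrized by
$$\phi_i(\tau)=s_i+\Lambda_i(\tau+\tau^2),\qquad0\le\tau\le1.$$
It opens with the event $U$ at slot $s_i$. Each partition is assigned to two consecutive epochs. In epoch $i$, the $u$-th part $G_u$ of its partition forms an event at slot $\lceil\phi_i(k/\omega_u)\rceil$ for each $k=1,\dots,\omega_u-1$. The last event is $U$, at slot $s_{2\Delta+1}$. The horizon is $O(\Lambda)$.

The fractions $k/\omega_u$ are distinct and at least $1/(4P^2)$ apart. So their nominal times $\phi_i(k/\omega_u)$ are at least 25 apart, and they are at least $50P$ from the ends of the epoch. The events are therefore disjoint.

LEMMA 4.6. *A yes instance gives a balanced pattern. A no instance gives $D\ge\sqrt{\eta m}$.*

*Proof.* Each page lies in an odd number of events per epoch, counting the opening. Fix $\tau\in(0,1)$ different from all the fractions, and consider the first event whose nominal time exceeds $\phi_i(\tau)$. Its state on $G_u$ is
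$$(-1)^{(\omega_u-1-\lfloor\omega_u\tau\rfloor)+(2\Delta-i)+1}=(-1)^{i+1}(-1)^{\lfloor\omega_u\tau\rfloor}.$$
This describes all states except the first, which is constant. So every state is constant on the parts of some partition, and the first claim follows.

For a no instance and any $\chi$, some partition has $\|z\|_2^2\ge4\eta m$, where $z_u=\chi(G_u)$. In its two epochs, $\langle\chi,\sigma_j\rangle$ takes both values $F(\tau)$ and $-F(\tau)$ for almost every $\tau$. Lemma 3.3 completes the proof. ∎

LEMMA 4.7. *The pattern is $(2+\gamma,b)$-spread in each of the following cases:*

*(A) $\gamma\le1/(6P)$ and $\Lambda\ge P^2b$;*

*(B) $\gamma<0$ and $\Lambda\ge P^2+Pb/|\gamma|$.*

*Proof.* In epoch $i$, a page with frequency $\omega$ has nominal gaps
$$g_k=\Lambda_i\big(1/\omega+(2k+1)/\omega^2\big),\qquad0\le k<\omega.$$
They lie between $\Lambda_i/(2P)$ and $3\Lambda_i/\omega$.

If the middle event of a triple opens epoch $i+1$, use Claim 4.1 with $w=m$. The second gap minus twice the first is at least $44\Lambda_i/P\ge5m$.

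Otherwise both gaps belong to one epoch, and we use $w=b+3\le4b$. We need
$$g_{k+1}-(1+\gamma)g_k=2\Lambda_i/\omega^2-\gamma g_k$$
to be at least $20b$. In case (A), $\gamma g_k\le\Lambda_i/\omega^2$, so it is at least $25\Lambda/P^2\ge25b$. In case (B), it is at least $|\gamma|g_k\ge50|\gamma|\Lambda/P\ge50b$. ∎

For large $m$ we have $b<\sqrt{\eta m}/6-2$. So in either case, Lemma 4.3 shows that a no instance has no $(2+\gamma,b)$-schedule.

For $\gamma=0$, take $\Lambda=P^2b$. Then $T=\Theta(m^{5/2}\log^2m)$ and $b=\Theta((T/\log^2T)^{1/5})$. Together with Lemmas 3.1 and 4.1, this proves Theorem 1.3(iii) for $c=2$.

It remains to prove Theorem 1.3(ii). If $\gamma\ge2T^{-1/C_0}$, it follows from Theorem 1.4. Otherwise $B\ge T^{\Omega(1)}$. Take a no instance from Lemma 3.1 with $m=\Theta(\delta B^2/\log^2T)$, where $\delta>0$ is a small constant. Then $P=O(\delta B^2)$ and $b=\Theta(\sqrt\delta B/\log T)$.

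If $B\le2T^{1/5}$, which includes all $\gamma\ge0$, use case (A). We have $\gamma B^2\le1$, so $\gamma\le1/(6P)$, and we may take $\Lambda=O(\delta B^5)=O(\delta T)$.

If $B>2T^{1/5}$, then $\gamma<0$ and $B\le\min\{T^{1/4},2(|\gamma|T)^{1/3}\}$. Case (B) applies with $\Lambda=O(\delta(B^4+B^3/|\gamma|))=O(\delta T)$.

For small $\delta$, the instance fits in horizon $T$ in both cases, and it is LP-feasible by Lemma 4.1. This completes the proof of Theorem 1.3.
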